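\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\toP}{\overset{P}{\longrightarrow}}
\newcommand{\toL}{\overset{\mathcal{L}}{\longrightarrow}}

\begin{document}

\title{A short proof of the consistency of Brier's overdispersion estimator for clustered multinomial data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Overdispersion in clustered multinomial data is commonly estimated by a chi-square statistic divided by its degrees of freedom. Alonso-Revenga, Mart\'{\i}n and Pardo showed that two moment assumptions make this estimator consistent. We prove their theorem from one exact identity, with no limit theorem, and obtain a finite-sample error bound as well. Their theorem on quasi minimum divergence estimators is also given a direct proof.
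\end{abstract}

\section{Introduction}

Individuals sampled from the same cluster tend to resemble each other, so their category counts vary more than the multinomial model predicts. Standard errors and test statistics must then be corrected by a factor estimated from the data. For models of this extra variation see Mosimann (1962), Altham (1976), Cohen (1976) and Morel and Nagaraj (1993).

Consider $N$ independent clusters of $n>1$ individuals each, classified into $M\geq2$ categories. Let $\bs Y^{(\ell)}=(Y_1^{(\ell)},\dots,Y_M^{(\ell)})^T$ be the counts in cluster $\ell$, which add up to $n$. Let $\bs p=(p_1,\dots,p_M)^T$ be the category probabilities, all positive. The counts are assumed to satisfy
\begin{equation}\label{mom}
\E[\bs Y^{(\ell)}]=n\bs p,\qquad \Var[\bs Y^{(\ell)}]=\vartheta_n n\bs\Sigma_{\bs p},\qquad \vartheta_n=1+(n-1)\rho^2,
\end{equation}
where $\bs\Sigma_{\bs p}=\mathrm{diag}(\bs p)-\bs p\bs p^T$. Here $\vartheta_n$ is the design effect and $\rho^2\in[0,1]$ is the intracluster correlation coefficient. The clusters need not have a common distribution. The observed proportions are
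\[
\widehat{\bs p}^{(\ell)}=\frac1n\bs Y^{(\ell)},\qquad \widehat{\bs p}=\frac1N\sum_{\ell=1}^N\widehat{\bs p}^{(\ell)}.
\]

Brier (1980) estimated $\vartheta_n$, for the Dirichlet-multinomial distribution, from the chi-square statistic for homogeneity of the clusters. Moore (1986) studied the asymptotics of related moment estimators for counts and proportions. The main theorem of Alonso-Revenga et al.\ (2015), their Theorem 3.2, says that Brier's estimator is consistent under (\ref{mom}) alone, and their other estimators of $\vartheta_n$ and $\rho^2$ are derived from it.

Their proof is the simplest earlier one known to us. It is written in terms of traces of the sample covariance matrix. With the matrices removed, it still has three ingredients: the consistency of each sample variance, which is quoted, the consistency of $\widehat{\bs p}$, and a passage to the limit in a quotient whose denominator may vanish. The proof given here needs none of them. We write the statistic as a sum of $M$ ratios lying in $[0,1]$, and express its error exactly through the errors of sample means. It then suffices to know that the variances of independent variables add.

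Both devices are borrowed. The first is the classical shortcut formula for Pearson's statistic. The second is the usual way of bounding the error of a bounded ratio in self-normalized importance sampling; see Agapiou et al.\ (2017, Theorem 2.1). Our contribution is to combine them for this problem.

The order of the paper is the following. Section \ref{s2} treats the other theorem of Alonso-Revenga et al.\ (2015), on minimum divergence estimators. Section \ref{s3} contains the main theorem and is independent of Section \ref{s2}. Unequal cluster sizes are considered in Section \ref{s4}, an example in Section \ref{s5}, and Section \ref{s6} concludes. The two theorems keep their original numbers, and all proofs are in the Appendix.

\section{Minimum $\phi$-divergence estimation for clustered log-linear models}\label{s2}

Suppose in this section that $\bs p=\bs p(\bs\theta_0)$, where
\[
\bs p(\bs\theta)=\frac{\exp\{\bs W\bs\theta\}}{\bs 1_M^T\exp\{\bs W\bs\theta\}},\qquad \bs\theta\in\Theta\subset\mathbb R^{M_0},
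\]
the matrix $(\bs 1_M,\bs W)$ has full column rank, and $\bs\theta_0$ is interior to $\Theta$. Let $\phi$ be convex on $(0,\infty)$, with $\phi(1)=\phi'(1)=0$ and $\phi''(1)>0$. In particular $\phi'$ exists near $1$. For positive probability vectors $\bs a$ and $\bs q$, put
\[
d_\phi(\bs a,\bs q)=\sum_{r=1}^Mq_r\,\phi(a_r/q_r).
\]

\begin{definition}
A quasi minimum $\phi$-divergence estimator $\widehat{\bs\theta}_\phi$ is any minimizer over $\Theta$ of $d_\phi(\widehat{\bs p},\bs p(\bs\theta))$. It may be defined arbitrarily when $\widehat{\bs p}$ has a zero entry or no minimizer exists.
\end{definition}

\begin{theorem}\label{tA}
Assume (\ref{mom}) and let $\bs H=\bs W^T\bs\Sigma_{\bs p}\bs W$. As $N\to\infty$, a minimizer exists with probability tending to one, and
\begin{enumerate}
\item[i)] $\sqrt N(\widehat{\bs\theta}_\phi-\bs\theta_0)\toL\mathcal N\bigl(\bs0,\frac{\vartheta_n}{n}\bs H^{-1}\bigr)$,
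\item[ii)] $\sqrt N(\bs p(\widehat{\bs\theta}_\phi)-\bs p)\toL\mathcal N\bigl(\bs0,\frac{\vartheta_n}{n}\bs\Sigma_{\bs p}\bs W\bs H^{-1}\bs W^T\bs\Sigma_{\bs p}\bigr)$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Section \ref{aA}.
\end{proof}

The substance of this theorem is a linear expansion of $\widehat{\bs\theta}_\phi$, which Alonso-Revenga et al.\ (2015) quote from Pardo (2006, formula (7.10)). For general models, such expansions are found in Birch (1964), Read and Cressie (1988, Appendix A5), Morales et al.\ (1995) and Geenens et al.\ (2024). We keep the classical plan of proving consistency and then linearizing. In the log-linear case one convexity inequality gives both existence and consistency, and the Hessian of $d_\phi$ and the implicit function theorem are not needed.

\section{Consistency of the estimators of $\vartheta_n$ and $\rho^2$}\label{s3}

No model for $\bs p$ is assumed in this section.

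\begin{definition}
For $N\geq2$, Brier's estimators are
\[
\widetilde\vartheta=\frac{X^2}{(N-1)(M-1)},\qquad \widetilde\rho^{\,2}=\frac{\widetilde\vartheta-1}{n-1},
\]
where
\begin{equation}\label{chi}
X^2=n\sum_{r=1}^M\sum_{\ell=1}^N\frac{(\widehat p_r^{(\ell)}-\widehat p_r)^2}{\widehat p_r}.
\end{equation}
A category with $\widehat p_r=0$ contributes zero.
\end{definition}

\begin{theorem}\label{tB}
Under (\ref{mom}), $\widetilde\vartheta\toP\vartheta_n$ and $\widetilde\rho^{\,2}\toP\rho^2$ as $N\to\infty$. Moreover, writing $\|Z\|_2=\E[Z^2]^{1/2}$, for every $n$ and $N$ we have
\begin{equation}\label{bound}
\left\|\frac{X^2}{nN}-(M-1)\frac{\vartheta_n}{n}\right\|_2\leq\sum_{r=1}^M\frac{2}{\sqrt{Np_r}}.
\end{equation}
\end{theorem}

\begin{proof}
See Section \ref{aB}.
\end{proof}

\begin{remark}
In terms of the counts, the identity behind the proof is
\begin{equation}\label{ratio}
\frac{X^2}{N}=\sum_{r:\,\widehat p_r>0}\frac{\sum_{\ell}(Y_r^{(\ell)})^2}{\sum_{\ell}Y_r^{(\ell)}}-n.
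\end{equation}
A reader who wants only consistency, and grants the law of large numbers, can finish in one line. The $r$-th ratio tends to $\E[(Y_r^{(\ell)})^2]/\E[Y_r^{(\ell)}]=\vartheta_n(1-p_r)+np_r$, and these limits add up to $(M-1)\vartheta_n+n$.
\end{remark}

\section{Extension to unequal cluster sizes}\label{s4}

Now let the cluster sizes be fixed by design but not necessarily equal. Each cluster satisfies (\ref{mom}) with its own size and with common $\bs p$ and $\rho^2$. Alonso-Revenga et al.\ (2015) propose estimators for two cases.

\emph{Case 1: finitely many sizes.} There are $N_g$ clusters of size $n_g$, $g=1,\dots,G$, where some $n_g>1$ and each $N_g/N$ has a positive limit. Put
\[
w_g=\frac{n_gN_g}{\sum_hn_hN_h},\qquad \widehat n^*=\sum_{g=1}^Gw_gn_g,\qquad n^*=\lim\widehat n^*>1.
\]
Let $X_g^2$ be the statistic (\ref{chi}) of group $g$, with its denominators taken from any consistent estimator of $\bs p$.

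\emph{Case 2: large clusters.} Cluster $\ell$ has size $n_\ell$, and $N^{-1}\sum_\ell n_\ell^{-1}\to0$. Let $\overline{\bs p}$ be the unweighted mean of the vectors $\widehat{\bs p}^{(\ell)}=\bs Y^{(\ell)}/n_\ell$, and let $\widehat{\bs q}$ be any consistent estimator of $\bs p$.

\begin{corollary}\label{cor}
Let $N\to\infty$.
\begin{enumerate}
\item[i)] In Case 1,
\[
\widetilde\vartheta^*=\sum_{g=1}^G\frac{w_gX_g^2}{(N_g-1)(M-1)}\toP\vartheta_{n^*},\qquad \frac{\widetilde\vartheta^*-1}{\widehat n^*-1}\toP\rho^2.
\]
\item[ii)] In Case 2,
\[
\frac1{(N-1)(M-1)}\sum_{r=1}^M\sum_{\ell=1}^N\frac{(\widehat p_r^{(\ell)}-\overline p_r)^2}{\widehat q_r}\toP\rho^2.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
See Section \ref{aC}.
\end{proof}

The denominators used by those authors are the proportions of the group, the pooled proportions $\widehat{\bs p}=\sum_\ell\bs Y^{(\ell)}/\sum_\ell n_\ell$, and the fitted probabilities $\bs p(\widehat{\bs\theta}_\phi)$. The variance of each pooled proportion is at most $\max_\ell n_\ell/\sum_\ell n_\ell$. Hence $\widehat{\bs p}$ is consistent whenever this quotient tends to zero, as it always does in Case 1. Under the log-linear model $\bs p(\widehat{\bs\theta}_\phi)$ is then consistent too, by Step 1 of Section \ref{aA}. Taking $G=1$ covers their semiparametric estimator for equal sizes.

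\section{Numerical example}\label{s5}

The housing data of Brier (1980), reproduced in Table 5.1 of Alonso-Revenga et al.\ (2015), have $M=9$ categories, one of them empty. For the $18$ clusters of size $5$, formula (\ref{ratio}) gives
\[
X_1^2=18\left(\tfrac{35}{17}+\tfrac86+\tfrac{68}{26}+\tfrac{61}{27}+\tfrac22+\tfrac44+\tfrac75+\tfrac53-5\right)=150.00.
\]
For the two clusters of size $3$ it gives $X_2^2=2(5-3)=4$. Thus $\widetilde\vartheta^*=1.0653$. The resulting standard error of $\widehat p_1=0.1875$ is $0.0411$, in agreement with their Table 5.2. With $\widehat n^*=4.875$, the estimate of $\rho^2$ is $0.0168$. Their table shows $0.0172$, which is the value obtained if the mean size $4.8$ replaces $\widehat n^*$.

\section{Concluding remarks}\label{s6}

The proof of Theorem \ref{tB} uses only the independence of the clusters, the means and variances of the counts, and the fact that proportions lie in $[0,1]$. The covariances in (\ref{mom}) play no part. The bound (\ref{bound}) does not involve $n$, which is why the same proof serves for large clusters. We have not tried to optimize its constant.

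\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D. and Stuart, A. M. (2017). Importance sampling: intrinsic dimension and computational cost. \emph{Statistical Science}, 32, 405--431.
\item Alonso-Revenga, J. M., Mart\'{\i}n, N. and Pardo, L. (2015). New improved estimators for overdispersion in models with clustered multinomial data and unequal cluster sizes. arXiv:1504.00397.
\item Altham, P. M. E. (1976). Discrete variable analysis for individuals grouped into families. \emph{Biometrika}, 63, 263--269.
\item Birch, M. W. (1964). A new proof of the Pearson--Fisher theorem. \emph{Annals of Mathematical Statistics}, 35, 817--824.
\item Brier, S. S. (1980). Analysis of contingency tables under cluster sampling. \emph{Biometrika}, 67, 591--596.
\item Cohen, J. E. (1976). The distribution of the chi-squared statistic under clustered sampling from contingency tables. \emph{Journal of the American Statistical Association}, 71, 665--670.
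\item Geenens, G., Kojadinovic, I. and Martini, T. (2024). On the differentiability of $\phi$-projections in the discrete finite case. arXiv:2407.05997.
\item Moore, D. F. (1986). Asymptotic properties of moment estimators for overdispersed counts and proportions. \emph{Biometrika}, 73, 583--588.
\item Morales, D., Pardo, L. and Vajda, I. (1995). Asymptotic divergence of estimates of discrete distributions. \emph{Journal of Statistical Planning and Inference}, 48, 347--369.
\item Morel, J. G. and Nagaraj, N. K. (1993). A finite mixture distribution for modelling multinomial extra variation. \emph{Biometrika}, 80, 363--371.
\item Mosimann, J. E. (1962). On the compound multinomial distribution, the multivariate $\beta$-distribution, and correlations among proportions. \emph{Biometrika}, 49, 65--82.
\item Pardo, L. (2006). \emph{Statistical Inference Based on Divergence Measures}. Chapman \& Hall/CRC.
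\item Read, T. R. C. and Cressie, N. A. C. (1988). \emph{Goodness-of-Fit Statistics for Discrete Multivariate Data}. Springer.
\end{list}

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{tB}}\label{aB}

Let $m_r=N^{-1}\sum_\ell(\widehat p_r^{(\ell)})^2$. Since $0\leq m_r\leq\widehat p_r$, we can write $m_r=R_r\widehat p_r$ with $R_r\in[0,1]$, taking $R_r=0$ if $\widehat p_r=0$. Expanding the square in (\ref{chi}), category $r$ contributes $R_r-\widehat p_r$ to $X^2/(nN)$. By (\ref{mom}), $\E[m_r]/p_r=p_r+(1-p_r)\vartheta_n/n$. Summing over $r$ and subtracting,
\[
\frac{X^2}{nN}-(M-1)\frac{\vartheta_n}{n}
=\sum_{r=1}^M\left(R_r-\frac{\E[m_r]}{p_r}\right)
=\sum_{r=1}^M\frac{(m_r-\E[m_r])-R_r(\widehat p_r-p_r)}{p_r}.
\]
Each of $m_r$ and $\widehat p_r$ is an average of $N$ independent variables $Z\in[0,1]$ with $\Var[Z]\leq\E[Z]\leq p_r$, so each has variance at most $p_r/N$. As $0\le R_r\leq1$, the triangle inequality gives (\ref{bound}). By Markov's inequality $X^2/N\toP(M-1)\vartheta_n$. Hence $\widetilde\vartheta\toP\vartheta_n$ and $\widetilde\rho^{\,2}\toP\rho^2$.\ \rule{0.5em}{0.5em}

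\subsection{Proof of Theorem \ref{tA}}\label{aA}

We first replace $\widehat{\bs p}$ by a nonrandom positive probability vector $\bs a$ tending to $\bs p$.

\medskip\noindent\emph{Step 1: existence and consistency.} The function $\phi$ is convex and vanishes only at its minimum point $1$. So for every positive probability vector $\bs q$ and every $r$,
\[
d_\phi(\bs a,\bs q)\geq q_r\phi(a_r/q_r)+(1-q_r)\phi(1)\geq\phi(1+a_r-q_r).
\]
Let $K=\{\bs\theta\in\Theta:d_\phi(\bs a,\bs p(\bs\theta))\leq d_\phi(\bs a,\bs p)\}$, which contains $\bs\theta_0$. Since $d_\phi(\bs a,\bs p)\to0$, the inequality shows that $\bs p(\bs\theta)\to\bs p$ uniformly on $K$. The rank condition provides a matrix $\bs L$ with $\bs L\bs W=\bs I$ and $\bs L\bs1_M=\bs0$, and then $\bs\theta=\bs L\log\bs p(\bs\theta)$. Thus $K$ shrinks to $\bs\theta_0$, and eventually lies in a closed ball interior to $\Theta$. By continuity the minimum over that ball is attained, and it is the global minimum. All minimizers lie in $K$, so they tend to $\bs\theta_0$.

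\medskip\noindent\emph{Step 2: linearization.} Let $\bs\theta_0+\bs h$ be a minimizer and $\bs q=\bs p(\bs\theta_0+\bs h)$. The Jacobian of $\bs p(\bs\theta)$ is $\bs\Sigma_{\bs p(\bs\theta)}\bs W$, and each $a_r/q_r$ tends to $1$. Setting the gradient to zero gives $\bs W^T\bs\Sigma_{\bs q}\,\psi(\bs a/\bs q)=\bs0$, where the quotient and $\psi$ act entrywise and
\[
\psi(t)=t\phi'(t)-\phi(t)=\phi''(1)(t-1)+o(|t-1|).
\]
Because $\bs\Sigma_{\bs q}(\bs a/\bs q-\bs1_M)=\bs a-\bs q$, this says that
\[
\bs W^T(\bs a-\bs q)=o(\|\bs a-\bs q\|).
\]
Substituting $\bs q=\bs p+\bs\Sigma_{\bs p}\bs W\bs h+o(\|\bs h\|)$, we get
\[
\bs H\bs h=\bs W^T(\bs a-\bs p)+o(\|\bs a-\bs p\|+\|\bs h\|).
\]
The matrix $\bs H$ is positive definite. Indeed, $\bs v^T\bs H\bs v$ is the variance under $\bs p$ of the entries of $\bs W\bs v$, and these are all equal only if $\bs v=\bs0$. It follows that $\|\bs h\|=O(\|\bs a-\bs p\|)$, and therefore
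\begin{equation}\label{exp}
\bs h=\bs H^{-1}\bs W^T(\bs a-\bs p)+o(\|\bs a-\bs p\|),\qquad
\bs q-\bs p=\bs\Sigma_{\bs p}\bs W\bs h+o(\|\bs a-\bs p\|).
\end{equation}

\medskip\noindent\emph{Step 3: limit laws.} The vectors $\widehat{\bs p}^{(\ell)}$ are independent and uniformly bounded, with common mean and covariance matrix. Lindeberg's central limit theorem gives $\sqrt N(\widehat{\bs p}-\bs p)\toL\mathcal N(\bs0,\frac{\vartheta_n}{n}\bs\Sigma_{\bs p})$. So, with probability tending to one, Steps 1 and 2 apply to $\bs a=\widehat{\bs p}$, and the remainders in (\ref{exp}) are $o_P(N^{-1/2})$. Since $\bs H^{-1}\bs W^T\bs\Sigma_{\bs p}\bs W\bs H^{-1}=\bs H^{-1}$, the two expansions give i) and ii).\ \rule{0.5em}{0.5em}

\subsection{Proof of Corollary \ref{cor}}\label{aC}

Changing the denominators from one consistent estimator of $\bs p$ to another multiplies each of the $M$ nonnegative category terms by a factor tending to $1$ in probability. We may therefore use the proportions of the group in i), and $\overline{\bs p}$ in ii). Both are consistent, because their entries are unbiased with variances at most $1/N_g$ and $1/N$, respectively.

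For i), apply (\ref{bound}) to each group, noting that its proof also holds for $n=1$. Then use $\sum_gw_g\vartheta_{n_g}=1+(\widehat n^*-1)\rho^2$.

For ii), Section \ref{aB} used the equality of the sizes only to compute $\E[m_r]$. Its argument holds unchanged with $\overline{\bs p}$ in place of $\widehat{\bs p}$, with $N^{-1}\sum_{r,\ell}(\widehat p_r^{(\ell)}-\overline p_r)^2/\overline p_r$ in place of $X^2/(nN)$, and with $\vartheta_n/n$ replaced by
\[
\frac1N\sum_{\ell=1}^N\frac{\vartheta_{n_\ell}}{n_\ell}=\rho^2+\frac{1-\rho^2}{N}\sum_{\ell=1}^N\frac1{n_\ell}.
\]
This quantity tends to $\rho^2$.\ \rule{0.5em}{0.5em}

\end{document}
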